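# DERIVATIVE CONES, AND THE SMALLEST HYPERBOLIC RELAXATIONS OF THE ORTHANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $2\le k\le n$. Among the cones that contain $\mathbb R^n_+$ and are projected slices of hyperbolicity cones of degree at most $k$, the derivative cone of degree $k$ is the only one whose trace-one section has least volume. For the semi-definite cone we prove the same when $k=n-1$, and for every $k$ among hyperbolicity cones of linear combinations of $k\times k$ minors; in general we lose a factor $n!$. For arbitrary hyperbolic polynomials, differentiation is the tightest relaxation rule of a given degree that commutes with linear substitutions.

## 1. Introduction

Derivative relaxations were brought into optimization by Renegar [15]. They replace a hyperbolicity cone of degree $n$ by a larger one of degree $k$. Much has since been learned about how to represent them; see, for example, [16].

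We ask whether one could do better. Is there a tighter relaxation of the same degree?

For the orthant there is none, if tightness is measured by the volume of the trace-one section, or by any of its intrinsic volumes. This remains so when auxiliary variables are allowed (Theorem 1). For $k=2$ this is the classical fact that the smallest ellipsoid around a regular simplex is the circumscribed ball [11]. The derivative cones are thus the Löwner–John bodies of the simplex in every degree.

For the semi-definite cone we obtain exact volume optimality for the first derivative, and for all derivatives among competitors defined by linear combinations of minors. Otherwise we obtain it up to a factor $n!$ (Theorem 8). For general cones, we show that differentiation is best among the rules that commute with linear substitutions, in the sense of eigenvalue majorization (Theorem 10).

The closest earlier work is that of Blekherman, Kummer, Sanyal, Shu and Sun ([3], §8). They showed that every point of a derivative cone of the orthant has a rearrangement in the cone of any given multi-affine stable form of the same degree. We use the same kind of averaging over transpositions. Our main observation is that such averaging shrinks a cone at least as much as Steiner symmetrization does.

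## 2. Groundwork

Let $q$ be a form (a real homogeneous polynomial) on a Euclidean space $\mathcal E$, with $q(e)>0$.

> The form $q$ is *hyperbolic in direction* $e$ if every $x\in\mathcal E$ admits a factorization $q(te+x)=q(e)\prod_j(t+\lambda_j)$ with real $\lambda_j$. These *eigenvalues* make up the vector $\lambda(x;q)$. The cones $\Lambda_+(q)$ and $\Lambda_{++}(q)$ consist of the points whose eigenvalues are all non-negative, respectively all positive.

We write $q^{(i)}$ for the $i^{\rm th}$ derivative in direction $e$, and $\sigma_k$ for the elementary symmetric polynomial of degree $k$. The standard basis of $\mathbb R^n$ is $\varepsilon_1,\dots,\varepsilon_n$, and its sum is $\mathbf 1$. Throughout, $2\le k\le n$.

Two settings recur:

- LP: $\mathcal E=\mathbb R^n$, $p=x_1\cdots x_n$, $e=\mathbf 1$, $\operatorname{trace}(x)=\sum_i x_i$. The cone of $p^{(n-k)}$ is $\Gamma_k:=\Lambda_+(\sigma_k)$.
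- SDP: $\mathcal E=\mathbb S^{n\times n}$, $p=\det$, $e=I$. The cone of $p^{(n-k)}$ is $\Gamma_k^{\mathbb S}$, the set of matrices whose eigenvalue vector lies in $\Gamma_k$.

> The *base* of a cone $C$ is $B(C):=\{x\in C:\operatorname{trace}(x)=1\}$. We abbreviate $B(\Lambda_+(q))$ to $B(q)$.

The bases of $\Gamma_k$ and $\Gamma_k^{\mathbb S}$ are bounded, since they lie in the balls obtained for $k=2$. A convex cone with bounded base, and with $e$ in its interior, is generated by its base.

The competitors to the derivative cones are as follows.

> A cone has *lifted degree at most* $k$ if it is a linear image of $\Lambda_+(q)\cap W$, where $q$ is hyperbolic of degree at most $k$ on a space of any dimension, and $W$ is a subspace.

This covers every cone described by a $k\times k$ linear matrix inequality with auxiliary variables.

We shall use three known results.

**Gårding's theorem** (see [15], §2). The cone $\Lambda_{++}(q)$ is convex, and is the component of $\{q\ne0\}$ containing $e$. Each of its points is a direction of hyperbolicity giving the same cone, and $q$ has only real roots on each line that meets it.

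It follows that if $\Omega$ is an open convex cone containing $e$, then a form $q$ with $q(e)>0$ is hyperbolic with $\Omega\subseteq\Lambda_{++}(q)$ if and only if

$$q(x+iy)\neq0\qquad\text{for all }x\in\mathcal E,\ y\in\Omega. \tag{1}$$

**The Helton–Vinnikov theorem** ([10], in the form given in [12]). If $q$ is hyperbolic and $y,u\in\mathcal E$, there are real symmetric matrices $X,A$ of order $\deg q$ such that

$$q(te+ry+su)=q(e)\det(tI+rX+sA). \tag{2}$$

If $u\in\Lambda_+(q)$, then $A\succeq0$, so each ordered eigenvalue of $y+su$ is non-decreasing in $s$.

**The Grace–Walsh–Szegő theorem** (see [4]). Let $f$ be a complex polynomial that is symmetric and *multi-affine*, that is, of degree at most one in each variable. If $z_1,\dots,z_m$ lie in the open upper half-plane, then $f(z_1,\dots,z_m)=f(\zeta,\dots,\zeta)$ for some $\zeta$ in that half-plane.

> A form on $\mathbb R^n$ is *stable* if it is hyperbolic in direction $\mathbf 1$ and its closed cone contains $\mathbb R^n_+$.

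Stable forms have non-negative coefficients ([7], Thm. 6.1).

Lastly, $a\prec b$ ("$a$ is majorized by $b$") means that $\sum a_j=\sum b_j$ and that $\sum(a_j-\theta)^+\le\sum(b_j-\theta)^+$ for all real $\theta$. This implies $\min a_j\ge\min b_j$.

## 3. The Smallest Relaxation

Let $V_1,\dots,V_{n-1}$ be the intrinsic volumes in the hyperplane $\sum x_i=1$. Thus $V_{n-1}$ is volume, $V_{n-2}$ is proportional to surface area, and $V_1$ to mean width. We measure a bounded convex set by its closure, and give an unbounded one the value $\infty$.

**Theorem 1.** *Assume $\mathbb R^n_+\subseteq C\subseteq\mathbb R^n$, where $C$ has lifted degree at most $k$. Then*

$$V_j(B(C))\ \ge\ V_j(B(\Gamma_k)),\qquad j=1,\dots,n-1.$$

*If equality holds for some $j$, then $C=\Gamma_k$.*

No symmetry is required of $C$. Since $\Gamma_{k+1}$ contains the orthant, the theorem also shows that $\Gamma_k$ is the smallest relaxation of $\Gamma_{k+1}$ of lower degree, when $k<n$.

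To illustrate, take $n=4$ and $k=3$. Let $v_1,\dots,v_4$ be the vectors in $\{\pm1\}^3$ whose coordinates have product $1$. Then $\det(\sum x_iv_iv_i^T)=16\sigma_3(x)$, so $B(\Gamma_3)$ is affinely equivalent to the set of $3\times3$ correlation matrices. That set has volume $\pi^2/2$, and the simplex within it has volume $8/3$. Hence a convex body in $\mathbb R^3$ that is a projection of the feasible region of a cubic hyperbolic program has at least $3\pi^2/16$ times the volume of any tetrahedron it contains.

The orthant cannot be replaced by an arbitrary hyperbolicity cone. For $(t^2-x^2)(t^2-y^2)$ and $e=(1,0,0)$, the second derivative is a multiple of $6t^2-x^2-y^2$. It relaxes the square $[-1,1]^2$ to a disk of radius $\sqrt6$, although radius $\sqrt2$ suffices. What can be said for general cones is the subject of §7.

The proof of Theorem 1 has two stages. In §4 we find inside $C$ the cone of a multi-affine form. In §5 we symmetrize that form.

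## 4. Linearizing

**Lemma 2.** *Let $q$ be hyperbolic in direction $e$ on $\mathcal E=\mathcal E_0\oplus\mathbb Ru$, where $e\in\mathcal E_0$ and $u\in\Lambda_+(q)$. Define*

$$\bar q(y+su):=q(y)+s\,Dq(y)u\qquad(y\in\mathcal E_0).$$

*Then $\bar q$ is hyperbolic in direction $e$, and $\Lambda_+(\bar q)$ contains $u$ and $\Lambda_+(q)\cap\mathcal E_0$. Moreover,*

$$\lambda(x;q)\prec\lambda(x;\bar q)\qquad\text{for all }x,$$

*and so $\Lambda_+(\bar q)\subseteq\Lambda_+(q)$.*

That truncation of this kind preserves stability is shown in [4]. Brändén ([6], Thm. 5.2) compares the extreme eigenvalues, for mixed characteristic polynomials. We shall need all of the eigenvalues, and for this we use the Schur product inequality of Bapat and Sunder [1].

*Proof.* Fix $y\in\mathcal E_0$ and take $X,A$ as in (2). We may assume $X$ is diagonal. Since $A\succeq0$, we can set $v_a:=\sqrt{A_{aa}}$ and write $A=Z\circ vv^T$. Here $\circ$ is the entrywise product, and $Z\succeq0$ has unit diagonal.

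The terms of $\det(tI+X+sA)$ of degree at most one in $s$ involve only the diagonal of $A$. The matrix $vv^T$ has the same diagonal, and has rank at most one. Therefore

$$\bar q(te+y+su)=q(e)\det(tI+Y),\qquad Y:=X+s\,vv^T.$$

Thus $\bar q$ is hyperbolic. Taking $y=0$, for which $X=0$, shows $u\in\Lambda_+(\bar q)$. On $\mathcal E_0$ the two forms agree, and so do their cones.

The map $\Phi(N):=Z\circ N$ preserves the trace, the identity matrix and positive semi-definiteness, and $\Phi(Y)=X+sA$. Let $N^+$ denote the positive part of a symmetric matrix $N$. For real $\theta$ we have $\Phi(Y)-\theta I\preceq\Phi((Y-\theta I)^+)$, and the right side is positive semi-definite. Hence

$$\operatorname{trace}\,(X+sA-\theta I)^+\le\operatorname{trace}\,(Y-\theta I)^+.$$

Since $X+sA$ and $Y$ have the same trace, this is the asserted majorization. □

**Proposition 3.** *Assume $C$ has lifted degree at most $k$, and $v_1,\dots,v_n\in C$. There is a multi-affine stable form $M$ of degree $k$ on $\mathbb R^n$ such that*

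$$\textstyle\sum_i x_iv_i\in C\qquad\text{for all }x\in\Lambda_+(M). \tag{3}$$

*Proof.* Call a stable form *admissible* if it satisfies (3). We first find an admissible form of degree at most $k$.

Write $C=L(\Lambda_+(q)\cap W)$, and choose $u_i\in\Lambda_+(q)\cap W$ with $Lu_i=v_i$. Let $F$ be the face of $\Lambda_+(q)$ having $u:=\sum u_i$ in its relative interior. Every $u_i$ lies in $F$. Let $m$ be the multiplicity of $0$ as an eigenvalue of $u$.

If $m=\deg q$, then $F$ is a subspace ([15], Prop. 11), and $\sigma_1$ is admissible. Otherwise, by [13], Prop. 3.3,

$$u\in\Lambda_{++}(q^{(m)})\qquad\text{and}\qquad F=\operatorname{span}(F)\cap\Lambda_+(q^{(m)}).$$

Then $x\mapsto q^{(m)}(\sum x_iu_i)$ is stable, with cone $\{x:\sum x_iu_i\in F\}$. It is therefore admissible.

Next, given an admissible $S$ and an index $i$, we construct an admissible $\tilde S$ that is affine in $x_i$. Write $S=x_i^dS_0$, with $x_i$ not dividing $S_0$. If $S_0$ is constant, take $\tilde S=S_0x_i$. Otherwise $S_0$ is stable. Its coefficients being non-negative, it is positive at $e':=\mathbf 1-\varepsilon_i$, so $e'\in\Lambda_{++}(S_0)$.

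If $d=0$, take $\tilde S=\bar S$ from Lemma 2, with direction $e'$, with $\mathcal E_0=\{x_i=0\}$ and with $u=\varepsilon_i$. Its cone contains every $\varepsilon_j$ and lies in $\Lambda_+(S)$. Hence $\tilde S$ is admissible.

If $d\ge1$, take $\tilde S(x)=x_iS_0(x-x_i\varepsilon_i)$. This form is stable, with cone

$$\{x:\ x_i\ge0,\ \ x-x_i\varepsilon_i\in\Lambda_+(S_0)\}.$$

Since $\varepsilon_i\in\Lambda_+(S_0)$, this cone lies in $\Lambda_+(S)$. Again $\tilde S$ is admissible.

The construction raises neither the total degree nor the degree in any variable. Performing it for $i=1,\dots,n$ yields an admissible multi-affine form $M$ of some degree $j$, where $1\le j\le k$.

Suppose $j<k$. The form $\sigma_1M$ is admissible, and it contains a multi-affine monomial because $j<n$. When $d\le1$, the construction merely deletes the terms divisible by $x_i^2$. Starting from $\sigma_1M$, that monomial therefore survives every step, and $d\ge2$ never occurs. We obtain an admissible multi-affine form of degree $j+1$. Repeat until the degree is $k$. □

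## 5. Reflecting

The two settings can now be treated together.

> In LP, $\mathcal M_k$ is the space of multi-affine forms of degree $k$, and a *reflection* exchanges two coordinates. In SDP, $\mathcal M_k$ is the span of the $k\times k$ minors, and a *reflection* is a map $x\mapsto HxH$, where $H=I-2vv^T$ and $\|v\|=1$. In both, $\mathcal H_k$ is the set of $q\in\mathcal M_k$ that are hyperbolic in direction $e$ and satisfy $\Lambda_+(p)\subseteq\Lambda_+(q)$.

Reflections are orthogonal involutions fixing $e$. They preserve $\mathcal M_k$; in SDP this is the Cauchy–Binet formula.

The only members of $\mathcal M_k$ fixed by all reflections are the multiples of $p^{(n-k)}$. In LP this is clear. In SDP, such a form is orthogonally invariant, so it is determined by its restriction to diagonal matrices. That restriction is symmetric and multi-affine.

**Proposition 4.** *Assume $q\in\mathcal H_k$ is not a multiple of $p^{(n-k)}$. Then*

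$$\operatorname{vol}B(q)>\operatorname{vol}B(p^{(n-k)}).$$

*In LP, the same holds with any of $V_1,\dots,V_{n-1}$ in place of volume.*

Two lemmas prepare the way. For a reflection $R$, put $q_R(x):=\frac12(q(x)+q(Rx))$.

**Lemma 5.** *If $q\in\mathcal H_k$, then $q_R\in\mathcal H_k$.*

The LP case is due to Borcea, Brändén and Liggett [5].

*Proof.* We have $q_R(e)=q(e)$, so it suffices to verify (1) for $\Omega=\Lambda_{++}(p)$.

In LP, let $R$ exchange $x_1$ and $x_2$, and fix the other variables in the upper half-plane. Then $q_R$ is symmetric and multi-affine in $x_1,x_2$, and agrees with $q$ when $x_1=x_2$. The Grace–Walsh–Szegő theorem gives (1).

In SDP, choose an orthonormal basis beginning with $v$, and write $x=\begin{pmatrix}a&b^T\\ b&Y\end{pmatrix}$. Then $R$ changes the sign of $b$. Expanding each minor gives

$$q(x)=a\,q_1(Y)+q_0(b,Y), \tag{4}$$

where $q_0$ has degree at most two in $b$. For complex entries, $\operatorname{Im}x\succ0$ means that $\operatorname{Im}Y\succ0$ and

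$$\operatorname{Im}a>c:=(\operatorname{Im}b)^T(\operatorname{Im}Y)^{-1}(\operatorname{Im}b).$$

Note that $c$ is the same for $b$ and $-b$.

On the domain $\operatorname{Im}Y\succ0$, the polynomial $q_1$ is the limit, as $s\to+\infty$, of the nowhere vanishing polynomials $q_1(Y)+q_0(0,Y)/(is)$. By Hurwitz's theorem, $q_1$ vanishes there either identically or nowhere.

In the first case $b\mapsto q_0(b,Y)$ has no complex zero, so it is constant, and $q_R=q$. In the second case both numbers $-q_0(\pm b,Y)/q_1(Y)$ have imaginary part at most $c$. So does their average, which is the only zero of $q_R$ as a function of $a$. □

Let $\mathcal W:=\{w:Rw=-w\}$. The trace vanishes on $\mathcal W$. For $z\in\mathcal W^\perp$, the function $w\mapsto q(z+w)$ has degree at most two on $\mathcal W$, by multi-affinity or by (4). Hence

$$q(z+w)=q(z)+\ell_z(w)-g_z(w),\qquad q_R(z+w)=q(z)-g_z(w),$$

with $\ell_z$ linear and $g_z$ quadratic. By the *fiber* of a set over $z$ we mean the set of $w\in\mathcal W$ for which $z+w$ belongs to it.

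**Lemma 6.** *Let $q\in\mathcal H_k$ and $z\in\mathcal W^\perp$. The fiber of $\Lambda_{++}(q_R)$ over $z$ is non-empty if and only if $z\in\Lambda_{++}(q)$. In that case $g_z\ge0$, and the fibers of $\Lambda_{++}(q)$ and $\Lambda_{++}(q_R)$ are, respectively,*

$$\{w:g_z(w)-\ell_z(w)<q(z)\}\qquad\text{and}\qquad\{w:g_z(w)<q(z)\}.$$

*Proof.* The cone $\Lambda_{++}(q_R)$ is convex and $R$-invariant, so its fiber is non-empty exactly when the cone contains $z$. The forms $q$ and $q_R$ agree on $z+\mathbb Re$, so this happens exactly when $z\in\Lambda_{++}(q)$.

In that case $s\mapsto q_R(z+sw)=q(z)-s^2g_z(w)$ has only real roots, whence $g_z\ge0$. Both displayed sets are then convex and contain $0$. They are the sets on which $q(z+w)$ and $q_R(z+w)$ are positive. Since the open cones are connected components of $\{q\neq0\}$ and $\{q_R\neq0\}$, these sets are the fibers. □

*Proof of Proposition 4.* Let $V$ be the functional in question. We may assume $B(q)$ is bounded.

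Fix a reflection $R$, and let $z\in\mathcal W^\perp\cap\Lambda_{++}(q)$ have trace one. Boundedness forces $g_z$ to be positive definite. Completing the square, the fiber of $\Lambda_{++}(q)$ is

$$w_z+\{w:g_z(w)<q(z)+g_z(w_z)\},$$

where $w_z=0$ only if $\ell_z=0$. Translate this ellipsoid so that its center is $0$. By Lemma 6, it then contains the fiber of $\Lambda_{++}(q_R)$, and is strictly larger if $\ell_z\ne0$.

If $q_R\ne q$, then $\ell_z\neq0$ for almost all such $z$, because $\ell_z$ is a non-zero homogeneous polynomial map of $z$. Thus $B(q_R)$ is bounded, and by Fubini's theorem,

$$V(B(q_R))\le V(B(q)),\qquad\text{strictly if }q_R\ne q, \tag{5}$$

when $V$ is volume.

In LP the space $\mathcal W$ is a line, and centering the fibers is Steiner symmetrization. So $B(q_R)$ lies in the Steiner symmetral of $B(q)$, properly if $q_R\neq q$. Intrinsic volumes do not increase under Steiner symmetrization, and they are strictly monotone on convex bodies with interior points (see [17]). Hence (5) holds for every $V_j$.

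Now give $\mathcal M_k$ the $L^2$ inner product of the unit sphere. Each map $q\mapsto q_R$ is an orthogonal projection. As $\mathcal M_k$ has finite dimension, finitely many of these projections already have $\mathbb Rp^{(n-k)}$ as the intersection of their ranges. Apply them cyclically. Powers of a product of orthogonal projections converge to the projection onto the intersection of the ranges [9], and the value at $e$ never changes. We thus obtain

$$q_r\in\mathcal H_k,\qquad q_r\to\gamma\,p^{(n-k)},\quad\gamma>0, \tag{6}$$

where each $q_r$ arises from $q$ by finitely many averagings.

By continuity of eigenvalues, every compact subset of the relative interior of $B(p^{(n-k)})$ lies in $B(q_r)$ for large $r$. With (5), this gives

$$V(B(q))\ \ge\ \lim_r V(B(q_r))\ \ge\ V(B(p^{(n-k)})).$$

Finally, choose $R$ with $q_R\ne q$. Applying the last inequality to $q_R$, and then using (5), gives strictness. □

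*Proof of Theorem 1.* We may assume $B(C)$ is bounded. Proposition 3, with $v_i=\varepsilon_i$, provides $M\in\mathcal H_k$ such that $\Lambda_+(M)\subseteq C$. By Proposition 4,

$$V_j(B(C))\ge V_j(B(M))\ge V_j(B(\Gamma_k)).$$

If both are equalities, then $M$ is a multiple of $\sigma_k$, and $B(C)=B(M)$ by strict monotonicity. Thus $C=\Gamma_k$. □

The same argument frees the permutation property of [3] from the assumption of multi-affinity.

**Corollary 7.** *Assume $C$ has lifted degree at most $k$, and $v_1,\dots,v_n\in C$. For every $x\in\Gamma_k$ there is a permutation $\pi$ such that $\sum_ix_{\pi(i)}v_i\in C$.*

*Proof.* One of $\ell_z(w)$ and $\ell_z(-w)$ is non-negative, so Lemma 6 gives

$$\Lambda_{++}(q_R)\subseteq\Lambda_{++}(q)\cup R\Lambda_{++}(q).$$

Apply this along the sequence (6), whose construction did not use boundedness, starting from the form $M$ of Proposition 3. It shows that the permuted copies of $\Lambda_+(M)$ cover the interior of $\Gamma_k$. Their union is closed, so they cover $\Gamma_k$. Now use (3). □

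In particular, take $C$ as in Theorem 1, and any linear program in standard form. For some ordering of the variables, relaxing the orthant to $C$ gives a bound no better than the derivative relaxation of degree $k$.

## 6. The Semi-Definite Cone

**Theorem 8.** *Assume $\mathbb S^{n\times n}_+\subseteq C\subseteq\mathbb S^{n\times n}$, where $C$ has lifted degree at most $k$. Then*

$$\operatorname{vol}B(C)\ \ge\ \tfrac1{n!}\operatorname{vol}B(\Gamma_k^{\mathbb S}).$$

*Assume in addition that $k=n-1$, or that $C$ is the hyperbolicity cone of a linear combination of $k\times k$ minors. Then*

$$\operatorname{vol}B(C)\ \ge\ \operatorname{vol}B(\Gamma_k^{\mathbb S}),$$

*with equality only for $C=\Gamma_k^{\mathbb S}$.*

The bases have dimension $\binom{n+1}2-1$, so the factor $1/n!$ amounts to a factor $1-O(\frac{\log n}n)$ in linear size.

Linear combinations of minors include all iterated derivatives of the determinant. Hence, for the volume of the base, nothing is gained by changing the direction from one derivative to the next, as is permitted in [15], §5.

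Let $\nu_n$ be the measure on $\mathbb R^n$ with density $\exp(-\sum x_i)\prod_{i<j}|x_i-x_j|$. The case $k=n-1$ rests on a weighted version of Proposition 4.

**Lemma 9.** *Let $n\ge3$, and let $M$ be a multi-affine stable form of degree $n-1$ on $\mathbb R^n$, with $B(M)$ bounded. Then $\nu_n(\Lambda_+(M))\ge\nu_n(\Gamma_{n-1})$, with equality only if $M$ is a multiple of $\sigma_{n-1}$.*

*Proof.* After scaling, $M=\sum_ia_i\prod_{j\ne i}x_j$, where $a_i\ge0$ and $\sum a_i=1$. Boundedness implies that every $a_i<1$.

Fix $i$, and let the other coordinates form a positive vector $y$. Then $M$ is positive precisely when $x_i>-h_i(y)$, where

$$h_i(y):=a_i\Big/\sum_{j\ne i}\frac{a_j}{y_j}.$$

This half-line meets the open orthant, so it lies in $\Lambda_{++}(M)$. Consequently,

$$\nu_n(\Lambda_+(M))\ \ge\ \nu_n(\mathbb R^n_+)+\sum_{i=1}^n\int_{y>0}\Psi_y(h_i(y))\,d\nu_{n-1}(y), \tag{7}$$

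where

$$\Psi_y(h):=\int_0^h\exp(s)\prod_j(y_j+s)\,ds.$$

For $\sigma_{n-1}$, every $h_i(y)$ equals $h^*(y):=1/\sum_jy_j^{-1}$. In that case (7) is an equality, since by interlacing a point of $\Gamma_{n-1}$ has at most one negative coordinate.

The function $\Psi_y$ is convex and strictly increasing on $[0,\infty)$. Both it and $\nu_{n-1}$ are unchanged by permutations $\pi$ of the coordinates of $y$. By Jensen's inequality, it suffices to show that the mean of $h_i(\pi y)$ over $i$ and $\pi$ is at least $h^*(y)$, strictly unless the $a_i$ are equal.

For fixed $i$, the denominator of $h_i(\pi y)$ has mean $\frac{1-a_i}{n-1}\sum_jy_j^{-1}$. By convexity of $s\mapsto 1/s$, the mean in question is thus at least

$$h^*(y)\cdot\frac{n-1}n\sum_i\frac{a_i}{1-a_i}.$$

Since $a\mapsto a/(1-a)$ is strictly convex, this is at least $h^*(y)$, with equality only if all $a_i=1/n$. □

*Proof of Theorem 8.* The case of minors is Proposition 4. For the rest, we may assume $B(C)$ is bounded. For orthogonal $U$, let

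$$C_U:=\{x\in\mathbb R^n:U\operatorname{diag}(x)U^T\in C\}.$$

The volume of $B(C)$ is proportional to the integral of $\exp(-\operatorname{trace})$ over $C$. By Weyl's integration formula,

$$\operatorname{vol}B(C)=c_n\int\nu_n(C_U)\,dU,\qquad\operatorname{vol}B(\Gamma_k^{\mathbb S})=c_n\,\nu_n(\Gamma_k),$$

where $dU$ is normalized Haar measure and $c_n>0$ depends only on $n$.

Put $v_i:=U\varepsilon_i\varepsilon_i^TU^T\in C$. By Corollary 7, the $n!$ permuted copies of $C_U$ cover $\Gamma_k$. This gives the first inequality.

Now let $k=n-1$. By Proposition 3 and Lemma 9, $\nu_n(C_U)\ge\nu_n(\Gamma_k)$ for every $U$, with equality only if $\Gamma_k\subseteq C_U$. The second inequality follows.

If it is an equality, then $\Gamma_k\subseteq C_U$ for almost every $U$. The closure of $C$ then contains $\Gamma_k^{\mathbb S}$, and must equal it because the volumes agree. Hence $C_U\subseteq\Gamma_k$ for every $U$. This forces $\nu_n(C_U)=\nu_n(\Gamma_k)$, and so $C_U=\Gamma_k$, for every $U$. □

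We do not know whether the factor $n!$ can always be removed.

## 7. Rules of Relaxation

The square in §3 shows that a particular cone can have a better relaxation than its derivative cone. Differentiation, however, applies to all hyperbolic polynomials at once, and it gives the same result whether it is performed before or after restricting to a subspace through $e$.

> A *relaxation rule* from degree $n$ to degree $k$ assigns a form $Tp$ of degree $k$ to each triple $(\mathcal E,p,e)$, where $p$ is hyperbolic of degree $n$ in direction $e$ and $p(e)=1$. We require that $Tp$ be hyperbolic in direction $e$, that $\Lambda_+(p)\subseteq\Lambda_+(Tp)$, and that $T(p\circ L)=(Tp)\circ L$ for each linear map $L$ carrying one distinguished direction to the other.

A rule need not be linear in $p$. Every symmetric stable form $S$ of degree $k$ on $\mathbb R^n$ gives one, namely $Tp(x)=S(\lambda(x;p))$; hyperbolicity is shown in [2], Thm. 3.1.

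**Theorem 10.** *For every relaxation rule $T$ from degree $n$ to degree $k$, every $p$ and every $x$,*

$$\lambda(x;Tp)\prec\lambda(x;p^{(n-k)}).$$

*In particular, $\Lambda_+(p^{(n-k)})\subseteq\Lambda_+(Tp)$.*

The theorem reduces to the following statement. Its case $k=n$ is contained in an inequality of Gurvits [8] for doubly stochastic hyperbolic polynomials. Related comparisons between the values of such polynomials, rather than their eigenvalues, are studied in [14].

**Proposition 11.** *If $S$ is a symmetric stable form of degree $k$ on $\mathbb R^n$, then $\lambda(x;S)\prec\lambda(x;\sigma_k)$ for all $x$, the eigenvalues being taken in direction $\mathbf 1$.*

*Proof.* Normalize so that $S(\mathbf 1)=1$, and write $\mu:=\lambda(x;\sigma_k)$. By symmetry and Euler's identity, $\partial_iS(\mathbf 1)=k/n$. Thus both eigenvalue vectors have sum $\frac kn\sum x_i$. Replacing $x$ by $x-\theta\mathbf 1$ shifts all eigenvalues by $-\theta$, so it suffices to prove

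$$\sum_a\lambda_a(x;S)^+\le\sum_a\mu_a^+. \tag{8}$$

The form $(t,x)\mapsto S(t\mathbf 1+x)$ is hyperbolic in direction $(1,0)$, and its cone contains each $(0,\varepsilon_i)$. Apply Lemma 2 to $x_1,\dots,x_n$ in turn. The result is symmetric and multi-affine in $x$, so it can be written

$$G(t,x)=\sum_{j=0}^kc_j\,t^{k-j}\,\frac{\sigma_j(x)}{\binom nj},\qquad c_0=1,\quad c_1=k.$$

By the lemma, the cone of $G$ contains each $(0,\varepsilon_i)$, and

$$\lambda(x;S)\prec\lambda((0,x);G). \tag{9}$$

Since $(0,\mathbf 1)\in\Lambda_+(G)$, we have $\sum_jc_jt^{k-j}s^j=\prod_{a=1}^k(t+\beta_as)$ with all $\beta_a\ge0$. Define a form on $\mathbb R\times\mathbb R^k$ by

$$\tilde G(t,y):=\sum_{j=0}^kc_j\,t^{k-j}\,\frac{\sigma_j(y)}{\binom kj}.$$

By the Grace–Walsh–Szegő theorem and (1), $\tilde G$ is stable. As $\tilde G(1,0)=1$, it is hyperbolic in direction $(1,0)$ with the same cone. We take its eigenvalues in that direction.

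Comparing coefficients in $\sigma_k(t\mathbf 1+x)=\binom nk\prod_a(t+\mu_a)$ gives $\sigma_j(x)/\binom nj=\sigma_j(\mu)/\binom kj$. Hence $G(t,x)=\tilde G(t,\mu)$, that is,

$$\lambda((0,x);G)=\lambda((0,\mu);\tilde G).$$

Both $(0,\mu^+)$ and $(0,\mu^+-\mu)$ lie in $\Lambda_+(\tilde G)$. By the monotonicity noted after (2),

$$\sum_a\lambda_a((0,\mu);\tilde G)^+\ \le\ \sum_a\lambda_a((0,\mu^+);\tilde G)\ =\ \frac{c_1}k\sum_a\mu_a^+\ =\ \sum_a\mu_a^+.$$

Together with (9), this proves (8). □

*Proof of Theorem 10.* Let $S$ be the form that $T$ assigns to $(\mathbb R^n,\sigma_n,\mathbf 1)$. It is stable, and it is symmetric because permutations fix $\sigma_n$ and $\mathbf 1$.

Given $p$ and $x$, put $\lambda:=\lambda(x;p)$. On $\mathbb R^2$, with direction $(1,0)$, we have $p(te+sx)=\sigma_n(t\mathbf 1+s\lambda)$. Applying $T$ to both sides gives

$$(Tp)(te+sx)=S(t\mathbf 1+s\lambda).$$

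Thus $\lambda(x;Tp)=\lambda(\lambda;S)$. Likewise $\lambda(x;p^{(n-k)})=\lambda(\lambda;\sigma_k)$, by [15], Prop. 18. Proposition 11 completes the proof. □
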